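# Commutativity and the Fixed-Parameter Tractability of Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which counting queries allow differentially private synthetic data on $d$ attributes to be generated in fixed-parameter time, the parameter being the treewidth $w$ of the incidence graph. For finite-state queries the answer is algebraic: under a cryptographic assumption, this is possible exactly when the monoid of transitions is commutative. For aperiodic monoids, and more generally when all subgroups are $p$-groups, there are three regimes: time $2^{O(w)}$, time $d^{\Theta(w)}$, and NP-hardness for six queries. Both upper bounds come from one algorithm, whose running time depends on the rank of the queries over a finite field. It samples approximately from Gibbs distributions whose partition functions can be #P-hard to compute.

## 1 Introduction

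A synthetic dataset lets a curator spend the privacy budget once and leave all further analysis to others. Given records $X\in(\{0,1\}^d)^n$ and a family $\mathcal F$ of Boolean queries, the task is to release, under differential privacy (DP), a dataset on which every query has nearly the same average as on $X$. This is computationally hard even for two-way marginals (Ullman and Vadhan, 2011).

Ghazi et al. (2026) propose to measure the difficulty of $\mathcal F$ by the treewidth $w$ of its incidence graph, which joins each query to the attributes it depends on. This parameter can be small even when queries read thousands of attributes. They represent such queries by ordered binary decision diagrams (OBDDs), and their examples (disjunctions, marginals and range queries) all read the record with a constant number of states.

The incidence graph records which attributes a query reads, but not the order in which it reads them. Order is irrelevant to a disjunction and essential to a range query. This leads to our question.

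> *For which kinds of finite-state queries does small incidence treewidth make private synthetic data tractable?*

### 1.1 Contributions

We describe a kind of query by the finite monoid $M$ of its state transitions.

- *Algorithm.* If every query has rank at most $R$ over $\mathbb F_p$ across every partition of the attributes, the error rates of Ghazi et al. are attainable in time $(R+1)^{O(w)}$ times a polynomial (Theorem 4). The main ingredient is a new approximate Gibbs sampler (Theorem 5).

- *Dichotomy.* For **every** finite monoid, the problem is fixed-parameter tractable (FPT) if $M$ is commutative and needs time $d^{\Omega(w)}$ otherwise (Theorems 10 and 15). The lower bound assumes exponentially secure hashing in linear space. If "exactly one" queries are also allowed, the parameterized hardness of Clique suffices to exclude FPT.

- *Trichotomy.* Suppose all subgroups of $M$ are $p$-groups for one prime $p$. This includes all aperiodic monoids, that is, all counter-free automata. Then the table below is complete (Corollary 17). The class $\mathbf{DS}$ is defined in Section 2.

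| Monoid | Examples | Time, up to polynomial factors |
|---|---|---|
| commutative | marginals, disjunctions, parities | $2^{O(w)}$ |
| noncommutative, in $\mathbf{DS}$ | thresholds, width-2 OBDDs | $d^{\Theta(w)}$ |
| outside $\mathbf{DS}$ | width-3 OBDDs | NP-hard for $w\le 6$ |

These results also correct the scope of the running times in Ghazi et al., which are stated for arbitrary OBDDs. Their dynamic program stores only the eventual value of each query in a bag, and checks it against the attributes of that bag alone. For $f=x_1\wedge x_2$ with bags $\{f,x_1\}$ and $\{f,x_2\}$, it counts the record $(1,1)$ both with $f=1$ and with $f=0$. Standard methods repair this for marginals and disjunctions. Under our hardness assumptions, no repair exists for general OBDDs, or even for range queries combined with marginals (Section 7). Their reductions to optimization and sampling are unaffected.

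### 1.2 Related Work

Our outer algorithm is private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012), in the sampled form of Ghazi et al. Our cryptographic reductions follow Dwork et al. (2009) and Ullman and Vadhan (2011), with a hash tree (Merkle, 1989) in place of signatures.

The closest algorithmic result is by de Colnet et al. (2024). They count solutions in FPT time when each constraint has a constant number of subfunctions across every partition, so our commutative case is essentially theirs. Rank can be exponentially smaller than the number of subfunctions. Samer and Szeider (2010) proved W[1]-hardness for general constraints parameterized by incidence treewidth. For classifications by monoids, see Barrington et al. (2000) on satisfiability of programs, and Tesson and Thérien (2005), who show that commutativity characterizes constant communication complexity.

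Discarding linearly dependent partial solutions is the rank-based method of Bodlaender et al. (2015). It preserves optima but not counts. Lokshtanov et al. (2021) approximately preserve counts for disjointness constraints by sampling. Our thinning step is a simple form of code sparsification (Khanna et al., 2024), modeled on sampling graph edges by forest index (Fung et al., 2011). We are not aware of an earlier use of it over tree decompositions.

## 2 Preliminaries

**Privacy and accuracy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'$ differing in one record. We take $\varepsilon\le1$ and $\delta<1/e$. Write $f(X)$ for the average of $f$ over $X$. A *generator* receives $\mathcal F$ and $X$ and outputs a dataset $\hat X$. It is *$\alpha$-accurate* if $\mathbb E\max_{f\in\mathcal F}|f(\hat X)-f(X)|\le\alpha$ for all $X$. The same term applies to numerical answers.

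**Definition 1.** A generator is *sample-efficient* if, for some constant $C\ge1$ and every requested $\delta>0$, it is $(1,\delta)$-DP and has accuracy $(C|\mathcal F|)^C\sqrt{\ln(1/\delta)}/n$.

Any generator that matches the error of the Laplace or Gaussian mechanism qualifies. Running times may depend polynomially on $\ln(1/\delta)$.

**Queries.** Each query is given as an OBDD, with its own variable order. Let $\|\mathcal F\|$ be $d$ plus their total size, and let $w$ be the treewidth of the incidence graph.

**Definition 2 (Cut rank).** For a prime $p$, let $\operatorname{rk}_p(\mathcal F)$ be the least $R\ge1$ such that, for all $f\in\mathcal F$ and $A\subseteq[d]$, the matrix $(f(x,y))_{x\in\{0,1\}^A,\,y\in\{0,1\}^{[d]\setminus A}}$ has rank at most $R$ over $\mathbb F_p$.

A *product function* $\prod_i g_i(x_i)$ has cut rank one, so a sum of $R$ of them has cut rank at most $R$.

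**Definition 3 (Finite-state queries).** Let $M$ be a finite monoid. An *$M$-query* is a function
$$f(x)=\mathbf 1\big[g_1(x_{i_1})\,g_2(x_{i_2})\cdots g_m(x_{i_m})\in S\big],$$
where the indices $i_j$ are distinct, $g_j:\{0,1\}\to M$, and $S\subseteq M$. For an idempotent $e$, let $M_e=\{a\in M: e\in MaM\}$. We write $M\in\mathbf{DS}$ if every $M_e$ is closed under multiplication.

Every $M$-query has an OBDD of width $|M|$. Conversely, an OBDD with at most $k$ states per level is an $M$-query for the monoid of all maps $[k]\to[k]$. Note that a product with a factor outside $M_e$ lies outside $M_e$.

**Tree decompositions.** A *nice* tree decomposition is rooted and has empty bags at the root and leaves. Every non-leaf node introduces one vertex, forgets one vertex, or joins two children with the same bag. One of width at most $2w+1$ and polynomial size can be found in time $2^{O(w)}\operatorname{poly}(\|\mathcal F\|)$ (Korhonen, 2021; Cygan et al., 2015, Lemma 7.4).

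## 3 Algorithm Based on Approximate Gibbs Sampling

**Theorem 4.** *Fix a prime $p$, and let $R=\operatorname{rk}_p(\mathcal F)$. Each of the following can be done in time $(R+1)^{O(w)}\operatorname{poly}(n,\|\mathcal F\|,1/\alpha)$.*

*(a) Convert $\alpha$-accurate answers into an $O(\alpha)$-accurate dataset, without further access to $X$.*

*(b) Generate an $(\varepsilon,\delta)$-DP, $O(\alpha)$-accurate dataset, where*
$$\alpha=\Big(\frac{d\ln(2|\mathcal F|)}{n\varepsilon}\Big)^{1/3}\ \text{ if }\delta=0,\qquad \alpha=\Big(\frac{\sqrt{d\ln(1/\delta)}\,\ln(2|\mathcal F|)}{n\varepsilon}\Big)^{1/2}\ \text{ if }\delta>0.$$

Part (a) inherits the privacy of any query-answering mechanism. With Laplace noise it gives a sample-efficient generator. The proof uses the following sampler, constructed in Section 4.

**Theorem 5.** *Given positive rationals $(\psi_f)_{f\in\mathcal F}$ of total bit length $b$, and $\zeta\in(0,1)$, one can sample within total variation distance $\zeta$ of*
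$$h(x)=\frac1Z\prod_{f\in\mathcal F}\psi_f^{f(x)}$$
*in time $(R+1)^{O(w)}\operatorname{poly}(\|\mathcal F\|,b,1/\zeta)$.*

*Proof of Theorem 4.* We may assume $\alpha\le1$. Let $T=\lceil d/\alpha^2\rceil$, and choose a rational $\psi$ with $\eta=\ln\psi\in[\alpha/2,\alpha]$. For $t=1,\dots,T$ do the following.

1. Let $h_t(x)\propto\psi^{-\sum_{s<t}g_s(x)}$. Form a dataset $X_t$ from $\lceil T\ln(2|\mathcal F|)\rceil$ independent calls to the sampler for $h_t$, with $\zeta=1/T$.
2. Select $g_t\in\mathcal F\cup-\mathcal F$ whose score $g(X_t)-g(X)$ is within $\beta$ of the maximum in expectation.

Output the concatenation of the $X_t$. Hoeffding's inequality gives $\mathbb E\max_g|g(X_t)-\mathbb E_{h_t}g|=O(1/\sqrt T)$. The regret bound for multiplicative weights (Arora et al., 2012) gives
$$\sum_t\mathbb E_{h_t}g_t\le\min_x\sum_tg_t(x)+\frac{d\ln2}{\eta}+\eta T\le\sum_tg_t(X)+O(\alpha T).$$
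The error of the output is at most the average over $t$ of the maximum score. Its expectation is therefore at most $\beta+O(\alpha)$.

For (a), maximize the score computed from the given answers, so that $\beta=2\alpha$. For (b), use the exponential mechanism with budget $\varepsilon_0=\varepsilon/T$ if $\delta=0$, and $\varepsilon_0=\varepsilon/\sqrt{8T\ln(1/\delta)}$ otherwise. Then $\beta=O(\ln(2|\mathcal F|)/(n\varepsilon_0))=O(\alpha)$. Only these selections access $X$, so privacy follows from basic or advanced composition (Dwork and Roth, 2014). ∎

## 4 Dynamic Programming with Sparsified Tables

Fix a nice tree decomposition of the incidence graph, with $N$ nodes and width $\omega\le2w+1$. Let $I_t$ and $\mathcal F_t$ be the attributes and queries in the bag of $t$. Let $A_t$ and $\mathcal D_t$ be the attributes and queries that occur below $t$ but not in its bag. Queries in $\mathcal D_t$ depend only on $A_t\cup I_t$, and queries outside $\mathcal D_t\cup\mathcal F_t$ do not depend on $A_t$.

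A *table* at $t$ is a nonnegative function on $\Omega_t=\{0,1\}^{A_t\cup I_t}$, stored as a list of its nonzero entries. The exact table $W_t(x)=\prod_{f\in\mathcal D_t}\psi_f^{f(x)}$ has exponential size. We replace it by a short random table that behaves similarly under every completion of the record.

A *test* at $t$ is a set
$$P_t(y,u)=\big\{x\in\Omega_t:\ x|_{I_t}=y|_{I_t},\ \ f(x|_{A_t},y)=u_f\text{ for all }f\in\mathcal F_t\big\},$$
where $y\in\{0,1\}^{[d]\setminus A_t}$ and $u\in\{0,1\}^{\mathcal F_t}$. There are at most $2^{d+\omega+1}$ tests. Two tables are *$\theta$-close* if the total weights they give to each test agree within a factor $e^{\theta}$.

Although tests are numerous, they span a small space. Let $K=(R+1)^{\omega+1}$.

**Lemma 6.** *Given $L\subseteq\Omega_t$, one can compute in time $\operatorname{poly}(|L|,K,\|\mathcal F\|)$ nonzero vectors $(v(x))_{x\in L}$ over $\mathbb F_p$, of dimension at most $K$, with the following property. For every test $P$, some linear functional $\ell$ satisfies $\ell(v(x))=\mathbf 1[x\in P]$ for all $x\in L$.*

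*Proof.* For $f\in\mathcal F_t$, let $C_f\subseteq\mathbb F_p^L$ be the span, over all $y$, of the vectors $(f(x|_{A_t},y))_{x\in L}$. By Definition 2, $\dim C_f\le R$.

We compute $C_f$ by propagating a basis, as in Raz and Shpilka (2005). Run the OBDD on all $x\in L$ at once, one variable at a time. Represent the joint state by the indicator vector of the pairs ($x$, current node of the run on $x$). Processing a variable of $A_t$ applies a fixed linear map to this vector. Processing another variable $i$ applies one of two linear maps, according to $y_i$. Each variable is processed once, so the span of the states reachable after a step is generated by the images of a basis from before it. Gaussian elimination maintains such a basis. At the end, projecting onto the coordinates of the accepting sink gives $C_f$.

Let $v_f(x)$ list the $x$-coordinates of a basis of $C_f$. For fixed $y$, both $f(x|_{A_t},y)$ and its complement are linear in $(1,v_f(x))$. Hence we may take
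$$v(x)=\mathbf e_{x|_{I_t}}\otimes\bigotimes_{f\in\mathcal F_t}(1,v_f(x)),$$
where the first factor is a standard basis vector. The dimension is at most $2^{|I_t|}(R+1)^{|\mathcal F_t|}\le K$. ∎

A linear dependence over $\mathbb F_p$ gives no identity between real weights. It does show that an entry never passes a test alone, and this is enough for sampling.

> **Algorithm 1: Thin$(\mu,s)$**
>
> 1. Compute the vectors of Lemma 6 for the support of $\mu$.
> 2. For $j=1,2,\dots$, scan the entries not yet assigned, in order of decreasing weight. Put $x$ in $B_j$ if $v(x)$ is outside the span of the vectors already in $B_j$.
> 3. Independently keep each $x\in B_j$ with probability $q_j=\min(1,s/j)$, giving it weight $\mu(x)/q_j$.

**Lemma 7.** *The output $\nu$ satisfies $\mathbb E\nu=\mu$ and has at most $Ks(d+1)$ entries in expectation. For every test $P$ and $\gamma\in(0,1]$,*
$$\Pr\big[|\nu(P)-\mu(P)|>\gamma\mu(P)\big]\le2e^{-\gamma^2s/3}.$$

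*Proof.* Unbiasedness is immediate. Each $B_j$ has at most $K$ entries and $j\le2^d$, so the expected size is at most $Ks\sum_{j\le2^d}1/j\le Ks(d+1)$.

Let $x\in P\cap B_j$ and $i<j$. Since $x$ was rejected from $B_i$, the vector $v(x)$ is a combination of vectors of entries of $B_i$ that are at least as heavy as $x$. The functional of $P$ is nonzero on $v(x)$, hence on one of these vectors, and that entry lies in $P$. This holds for every $i<j$, so $\mu(P)\ge j\mu(x)$.

Consequently every entry with $q_j<1$ contributes at most $\mu(P)/s$ to $\nu(P)$. The other contributions are constants, which can be split into pieces of at most that size. The multiplicative Chernoff bound gives the claim. ∎

> **Algorithm 2: Sample$(\psi,\zeta)$**
>
> Set $\gamma=\zeta/(8N)$ and $s=\lceil3\gamma^{-2}\ln(2^{d+\omega+4}N/\zeta)\rceil$. From the leaves upward, form $\mu_t$ as follows and set $\nu_t=\text{Thin}(\mu_t,s)$. The child of $t$ is $t'$, or its children are $t_1,t_2$.
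>
> - *Leaf:* weight one on the empty assignment.
> - *Introduce an attribute:* $\mu_t(x)=\nu_{t'}(x|_{A_{t'}\cup I_{t'}})$.
> - *Forget an attribute, or introduce a query:* $\mu_t=\nu_{t'}$.
> - *Forget a query $f$:* $\mu_t(x)=\psi_f^{f(x)}\nu_{t'}(x)$.
> - *Join:* $\mu_t(x)=\nu_{t_1}(x|_{A_{t_1}\cup I_t})\,\nu_{t_2}(x|_{A_{t_2}\cup I_t})$.
>
> Return an entry of the root table with probability proportional to its weight, or any record if that table is empty.

Applied to the exact tables of the children, these rules produce $W_t$.

**Lemma 8.** *If each child's table $\nu_c$ is $\theta_c$-close to $W_c$, then $\mu_t$ is $(\sum_c\theta_c)$-close to $W_t$.*

*Proof.* Suppose $t$ has one child. We express $\mu_t(P_t(y,u))$ as a nonnegative combination of weights of tests at $t'$, with coefficients that do not depend on the table.

- If an attribute is introduced, it equals $\nu_{t'}(P_{t'}(y,u))$.
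- If attribute $i$ is forgotten, it is the sum over the two extensions of $y$ to $i$.
- If $f$ is introduced, then $y$ determines $f$, so the test is either empty or a test at $t'$.
- If $f$ is forgotten, it is the sum over the two extensions of $u$ to $f$, with coefficients $\psi_f^{u_f}$.

At a join, $A_t$ is the disjoint union of $A_{t_1}$ and $A_{t_2}$, and
$$\mu_t(P_t(y,u))=\sum_{x\in\Omega_{t_2}:\ x|_{I_t}=y|_{I_t}}\nu_{t_2}(x)\;\nu_{t_1}\big(P_{t_1}((y,x|_{A_{t_2}}),u)\big).$$
Replacing $\nu_{t_1}$ by $W_{t_1}$ changes this by a factor of at most $e^{\theta_{t_1}}$. The symmetric identity then lets us replace $\nu_{t_2}$ by $W_{t_2}$. ∎

*Proof of Theorem 5.* Let $\nu$ be the root table. Disjoint subtrees use independent randomness, so induction gives $\mathbb E\nu(x)=Zh(x)$ for every record $x$.

Let $\mathcal E$ be the event that every call to Thin preserves every test within a factor $1\pm\gamma$. By Lemma 7 and a union bound, $\Pr[\mathcal E]\ge1-\zeta/4$. On $\mathcal E$, Lemma 8 shows that $\nu$ is $2\gamma N$-close to the exact table. The only test at the root is the whole cube, so the total weight of $\nu$ is then within a factor $e^{\zeta/4}$ of $Z$. Put
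$$q(x)=\frac{\mathbb E[\nu(x)\mathbf 1_{\mathcal E}]}{e^{\zeta/4}Z}.$$
Both $h(x)$ and the probability of returning $x$ are at least $q(x)$. Also $\sum_xq(x)\ge(1-\zeta/4)e^{-\zeta/2}\ge1-3\zeta/4$. The total variation distance is thus at most $3\zeta/4$.

To bound the worst-case time, stop and return any record if a call to Thin keeps more than $4N/\zeta$ times its expected number of entries. By Markov's inequality, this adds at most $\zeta/4$ to the distance. All tables, including the products at joins, then have size polynomial in $K$, $\|\mathcal F\|$ and $1/\zeta$. Each weight is $W_t(x)$ times at most $N$ factors $j/s$, so its bit length is polynomial. ∎

## 5 Rank Bounds for Finite-State Queries

The next fact follows from Almeida et al. (2009). A short derivation is in Appendix A.

**Lemma 9.** *Let $M\in\mathbf{DS}$, and suppose all its subgroups are $p$-groups. Then in some basis, $M$ acts on the monoid algebra $\mathbb F_pM$ by upper triangular matrices.*

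**Theorem 10.** *For families of $M$-queries, the factor $(R+1)^{O(w)}$ in Theorem 4 is $2^{O(w)}$ if $M$ is commutative, and $d^{O(w)}$ if $M$ satisfies the hypotheses of Lemma 9. The constants depend only on $M$.*

*Proof.* If $M$ is commutative, a row of the cut matrix is determined by the product of the factors read from $A$. Hence $R\le|M|$.

In the second case, let $r=|M|$. Membership in $S$ extends to a linear functional on $\mathbb F_pM$. Thus $f(x)=a^{\top}G_1(x_{i_1})\cdots G_m(x_{i_m})\,b$, for vectors $a,b$ and upper triangular $r\times r$ matrices $G_j(\cdot)$. Expand the matrix product over index sequences $k_0,\dots,k_m\in[r]$. Each term is a product function, and only nondecreasing sequences contribute. Therefore $R\le\binom{d+r}{r-1}\le(d+2)^{r-1}$. ∎

## 6 Lower Bounds for Noncommutative Queries

### 6.1 Extracting Solutions from a Generator

A *penalty* is an integer combination $\Phi=c_0+\sum_{f\in\mathcal F}c_ff$ that is nonnegative on $\{0,1\}^d$. Its *weight* is $B=\sum_f|c_f|$, and a record is *legal* if $\Phi(x)=0$. We use the following observation twice.

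> $(*)$ If all input records are legal, a $1/(2B)$-accurate generator outputs at least one legal record with probability at least $1/2$.

Indeed, $\mathbb E\Phi(\hat X)\le1/2$, whereas $\Phi(\hat X)\ge1$ when no output record is legal.

**Lemma 11.** *For every sample-efficient generator there is a polynomial $n=n(k)$ with the following property. If $|\mathcal F|=k$ and some record satisfies all queries, then on $n$ all-zero records, with $\delta=e^{-2n}$, the generator outputs such a record with probability at least $e^{-n}/4$.*

*Proof.* With $n=\lceil8k^2(Ck)^{2C}\rceil$, the accuracy is $1/(2k)$. Apply $(*)$ to $\Phi=\sum_f(1-f)$ and $n$ copies of a satisfying record. By group privacy, the success probability $q$ on the all-zero dataset satisfies $1/2\le e^nq+ne^n\delta\le e^nq+1/4$. ∎

For lower bounds that persist on large datasets we use hashing.

**Assumption 12.** For some constant $c$, one can sample in polynomial time a function $H:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$, given as a straight-line program of NAND instructions on $c\lambda$ one-bit cells. For all large $\lambda$, no algorithm running in time $2^{\lambda/c}$ finds a collision of $H$ with probability at least $1/8$.

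Through the hash function of Chaum et al. (1991), this follows if discrete logarithms on suitable elliptic curves require exponential time. The program may have any polynomial length, so the recent subexponential algorithms for $k$-SAT (see Gaspers, 2026) do not refute the assumption.

Choose $r_1,\dots,r_{2^\ell}\in\{0,1\}^{2\lambda}$ uniformly. Label the leaves of a complete binary tree by $H(r_j)$, and each inner node by the hash of its children's labels. An *opening* is a string $r\in\{0,1\}^{2\lambda}$, together with $\ell$ directions and sibling labels that lead from $H(r)$ to the root label.

**Lemma 13.** *Let $\lambda\ge10$ and $n\le2^\ell\le2^{\lambda/2}$. Suppose that from $H$, $\ell$ and the root label we can construct a family $\mathcal F$, a penalty of weight $B$, and maps in both directions between openings and legal records. Then one run of a $(1,\frac1{4n})$-DP, $\frac1{2B}$-accurate generator on $n$ records yields a collision of $H$ with probability at least $1/8$.*

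The proof is in Appendix B.

### 6.2 Comparing Two Pointers

Two noncommuting elements reveal which of two marked attributes is read first. This lets a constant-state query compare numbers of $\Theta(\log d)$ bits.

A *pointer system* has variables $z_1,\dots,z_L$ with explicit nonempty domains. Its constraints have the form $\phi(z_i)=\phi'(z_j)$, where $i<j$ and $\phi,\phi'$ are integer-valued tables. Such a constraint *spans* the indices $i,\dots,j$. The *overlap* $\kappa$ is the largest number of constraints spanning one index. The *size* $\sigma$ is the sum of the domain sizes plus the number of constraints.

**Lemma 14.** *Let $M$ be noncommutative. From a pointer system one can construct in polynomial time:*

*(a) a family consisting of one "exactly one" query per variable and two $M$-queries per constraint, whose common satisfying records correspond to the solutions;*

*(b) a family of $O(\sigma)$ $M$-queries on $O(\sigma)$ attributes, of treewidth at most $2\kappa+8$, and a penalty of weight $O(\sigma)$ whose legal records correspond to the solutions.*

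*Both correspondences are computable in polynomial time in each direction.*

*Proof.* Fix $a,b\in M$ with $ab\ne ba$. Write the domain of $z_i$ as $[m_i]$, and encode $z_i$ by attributes $u_{i,1},\dots,u_{i,m_i}$, of which exactly one should be set.

For a constraint $\phi(z_i)=\phi'(z_j)$, sort the attributes of both variables together by table value, breaking ties in favor of $z_i$. Read them in this order. A set attribute of $z_i$ contributes $a$, a set attribute of $z_j$ contributes $b$, and an unset attribute contributes the identity. Accept if the product is $ab$. On valid encodings, this *comparison query* tests $\phi(z_i)\le\phi'(z_j)$. A second query tests the reverse inequality. This proves (a).

For (b), we first check that monomials of degree one or two are $M$-queries. Degree one is clear. If $M$ has an idempotent $e\ne1$, then $xx'=\mathbf 1[e^{1-x}e^{1-x'}=1]$. Otherwise $M$ is a group, so $ab\notin\{1,a,b\}$ and $xx'=\mathbf 1[a^xb^{x'}=ab]$.

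Add attributes $s_{i,0},\dots,s_{i,m_i}$ for prefix sums, and let
$$\Phi=\sum_i\Big(s_{i,0}+(1-s_{i,m_i})+\sum_{v=1}^{m_i}(s_{i,v}-s_{i,v-1}-u_{i,v})^2\Big)+\sum_{\text{comparisons }f}(1-f).$$
The family consists of the comparisons and the monomials in this expression. The first sum vanishes exactly on valid encodings with correct prefix sums.

Take a path of bags indexed by $(i,v)$ in lexicographic order. Bag $(i,v)$ contains $s_{i,v-1},s_{i,v},u_{i,v}$, the at most six monomials in them, and the comparisons of all constraints spanning $i$. Every vertex occupies consecutive bags, every incidence is covered, and bags have at most $2\kappa+9$ elements. ∎

**Theorem 15.** *Let $M$ be noncommutative.*

*(a) Under Assumption 12 there is $\gamma>0$ such that the following holds for every sufficiently large $w$ and every efficiently computable $n=n(d)\le d^{\gamma w}$. No generator running in time $O(d^{\gamma w})$ is $(1,\frac1{4n})$-DP and $\frac1d$-accurate on all families of at most $d$ $M$-queries with treewidth at most $w$. In particular, sample-efficient generators need time $d^{\Omega(w)}$.*

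*(b) If "exactly one" queries are also allowed, no sample-efficient generator is FPT in $w$, unless Clique has a randomized FPT algorithm.*

*Proof.* (a) For $\ell\le\lambda/2$, an opening can be checked one level at a time. This gives a straight-line program of length $\operatorname{poly}(\lambda)$ on $c'\lambda$ cells, initially zero, where $c'=O(c)$. Each instruction either performs a NAND or loads the next bit of the opening, and the last one writes the verdict. Split the cells into $k=\lfloor(w-14)/2\rfloor\ge w/3$ blocks of nearly equal size.

Create one variable per instruction, in program order. Its value specifies the current contents of the at most three blocks that the instruction touches, and the loaded bit if there is one. Exclude values in which a block touched for the first time is nonzero. For the last instruction, also exclude values that reject. For each block and each two consecutive instructions touching it, require its contents after the first to equal its contents before the second.

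Solutions correspond to accepting runs, and hence to openings. At any index, a touched block contributes at most two spanning constraints and any other block at most one. So the overlap is at most $k+3$. The size is at most $\operatorname{poly}(\lambda)2^{9c'\lambda/w}$. Lemma 14(b) gives a family of treewidth at most $2k+14\le w$. Pad it with unused attributes to $d=2^{\lceil12c'\lambda/w\rceil}$. For large $\lambda$, both $|\mathcal F|$ and $2B$ are at most $d$.

For large $\lambda$ we also have $d^{\gamma w}\le2^{13c'\gamma\lambda}$. If $\gamma$ is small, then $\ell=\lceil\log_2n\rceil\le\lambda/2$, and Lemma 13 yields a collision with probability at least $1/8$. For $w\ge1/\gamma$, the whole attack takes time $2^{O(c'\gamma\lambda)}$, with an absolute constant in the exponent. This contradicts Assumption 12 once $\gamma$ is small enough. For the last claim of (a), take $n=\lceil d^{C+2}\rceil$ in Definition 1.

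(b) Express $k$-Clique with $k$ vertex variables and $\binom k2$ variables ranging over oriented edges. Require each endpoint to equal the corresponding vertex variable. Lemma 14(a) gives $O(k^2)$ queries, and therefore treewidth $O(k^2)$. By Lemma 11, $2^{\operatorname{poly}(k)}$ runs of the generator find a clique with high probability whenever one exists. ∎

### 6.3 Hardness at Constant Treewidth

**Theorem 16.** *Let $M\notin\mathbf{DS}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no sample-efficient generator runs in polynomial time on families of six $M$-queries. If collision-resistant hash functions exist, then for any polynomial $n(d)$, no polynomial-time generator is $(1,\frac1{4n})$-DP and $\frac1{12}$-accurate on these families.*

*Proof.* Choose an idempotent $e$ and $a,b\in M_e$ with $ab\notin M_e$. Write $e=uav=u'bv'$, and set $s=ua$, $s'=v$, $t'=u'$, $t=bv'$. Then
$$ss'=t't=e,\qquad st\notin M_e.$$
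Given a partition of the attributes into nonempty blocks, define two queries that read one block after another. A block with $j$ set attributes contributes $s(s't')^jt$ to the first query and $t'(ts)^js'$ to the second. The constant factors are absorbed into the maps of the first and last attributes of the block. Each query accepts if its product is $e$.

For $j=1$, both contributions equal $e$. For $j=0$ the first has the factor $st$, and for $j\ge2$ the second does. A product with this factor lies outside $M_e$, so it differs from $e$. Thus both queries accept if and only if every block has exactly one set attribute.

Given an instance of 3-Dimensional Matching, take one attribute per triple, and partition the triples by each of their three coordinates. The resulting six queries are all satisfied exactly by the perfect matchings. Lemma 11, with constant $n$, gives the first claim.

The standard reductions from Circuit-SAT to 3-Dimensional Matching map witnesses efficiently in both directions. Apply them to the circuit that checks an opening, and pad to a fixed polynomial $d(\lambda)$ that suffices for all $\ell\le\lambda/2$. Lemma 13, with $\Phi=\sum_f(1-f)$ and $\ell=\lceil\log_2n\rceil$, gives the second claim. ∎

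Six queries have treewidth at most six, and Assumption 12 implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 10, 15 and 16 now answer our question.

**Corollary 17.** *Under Assumption 12, sample-efficient generation for $M$-queries is FPT in $w$ if and only if $M$ is commutative. If all subgroups of $M$ are $p$-groups for one prime $p$, it takes polynomial time for every fixed $w$ if and only if $M\in\mathbf{DS}$. For such a noncommutative $M\in\mathbf{DS}$, the optimal exponent of $d$ is $\Theta(w)$.*

**Remark 18.** For the remaining noncommutative monoids in $\mathbf{DS}$ we exclude FPT, but do not determine when polynomial time is possible for each fixed $w$. These monoids include solvable groups for which the complexity of satisfiability of a single program is a long-standing question (see Barrington et al., 2000).

## 7 Some Applications

### 7.1 Range Queries

A *threshold* reads a list of attributes as a binary number and compares it with a constant. A range query is a difference of two thresholds.

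**Proposition 19.** *For range queries together with marginals, the rates of Theorem 4 are attainable in time $d^{O(w)}$ times a polynomial. Under Assumption 12, sample-efficient generators need time $d^{\Omega(w)}$, even for thresholds on pairwise disjoint columns together with one- and two-way marginals.*

In the hard instances, all the OBDDs can therefore share one variable order.

*Proof.* Splitting on the first bit that differs from the constant writes a threshold as a sum of at most $d+1$ conjunctions. Hence $R\le2d+2$.

For the lower bound, give each comparison in Lemma 14(b) its own column, listed in the sorted order with the most significant bit first. The column holds copies $u'=u$ of the attributes of the first variable and negated copies $u'=1-u$ of those of the second. Enforce these by the penalty terms $(u'-u)^2$ and $(u'+u-1)^2$.

Let $\tau$ be the number whose ones are at the negated positions. A valid column differs from $\tau$ in exactly two bits. It is at least $\tau$ if and only if the earlier of these belongs to the first variable, which is the required comparison. In the proof of Theorem 15(a), each variable lies in at most six constraints, so each bag grows by only a constant. That proof then applies unchanged. ∎

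### 7.2 OBDDs of Width Two and Three

**Proposition 20.** *For OBDDs with two states per level, sample-efficient generation takes time $d^{\Theta(w)}$ up to polynomial factors, the lower bound being under Assumption 12. With three states per level, it is impossible in polynomial time even for two queries, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Every map $\mathbb F_2\to\mathbb F_2$ is affine, so each level of a width-2 OBDD updates the state by $s\mapsto a_i(x_i)s+b_i(x_i)$. Unrolling gives a sum of at most $d+2$ product functions over $\mathbb F_2$, and Theorem 4 applies. For the lower bound, monomials have width two. A comparison need only remember which variable supplied the most recent set attribute, so it has width two as well.

For width three we use the reduction of Fortune et al. (1978). Give each occurrence of a variable in a 3-CNF its own attribute. One query reads clause by clause and checks that each is satisfied. The other reads variable by variable and checks that its occurrences agree. Each needs two live states and one dead state. Now apply Lemma 11. ∎

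Width two already needs rank rather than a count of subfunctions. Consider the parity of the number of set $x$-attributes after the last set $y$-attribute, in the order $y_1,x_1,\dots,y_m,x_m$. Fixing $x$ gives $2^m$ different functions of $y$.

### 7.3 Parities of Conjunctions

A polynomial over $\mathbb F_2$ with $m$ monomials has cut rank at most $m$. Theorems 4 and 5 therefore give polynomial time at bounded treewidth for sparse polynomials given as OBDDs. An exact dynamic program for the partition function could not do this.

**Proposition 21.** *Computing $Z$ is #P-hard for families with $w\le2$ and $\operatorname{rk}_2(\mathcal F)=O(d)$.*

*Proof.* Counting the points where a cubic polynomial $q$ over $\mathbb F_2$ equals one is #P-hard (Ehrenfeucht and Karpinski, 1990). Give each occurrence of each of its $v$ variables a separate attribute. The resulting polynomial $f$ has disjoint monomials, and hence a constant-width OBDD. Add equality queries between consecutive occurrences of each variable. Deleting $f$ from the incidence graph leaves a union of paths, so $w\le2$.

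Give $f$ weight $2$ and every equality weight $2^{d+2}$. Then the leading digit of $Z$ in base $2^{d+2}$ is $2^v+|q^{-1}(1)|$. ∎

## A Missing Details from Section 5

*Proof of Lemma 9.* By taking a composition series, it suffices to show that every simple $\mathbb F_pM$-module $V$ has dimension one. The Clifford–Munn–Ponizovskii theorem (Steinberg, 2016, Chapter 5) provides an idempotent $e$ with two properties. First, $aV\ne0$ if and only if $a\in M_e$. Second, $eV$ is a simple module for the group $G_e=eMe\cap M_e$.

The only simple module of a $p$-group over $\mathbb F_p$ is the trivial one. So $eV$ is spanned by a single vector $v_0$ fixed by $G_e$.

Let $\chi$ be the indicator of $M_e$, which is multiplicative because $M\in\mathbf{DS}$. If $a\in M_e$, then $eae\in G_e$ and $eav_0=v_0$. Otherwise $av_0=0$. Hence $eav_0=\chi(a)v_0$ for all $a$.

The vectors $av_0$ span $V$, so $ebv=\chi(b)\,ev$ for all $b\in M$ and $v\in V$. The kernel of $e$ is therefore a proper submodule, and must be zero. Thus $\dim V=\dim eV=1$. ∎

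## B Missing Details from Section 6

*Proof of Lemma 13.* Run the generator on the records encoding the honest openings of the first $n$ leaves, and decode the first legal record of its output. By $(*)$, this gives an opening with probability at least $1/2$. Let $r$ be its initial string.

Fix $j\le n$, and replace record $j$ by the all-zero record. The family, the dataset and the decoding map now depend on $r_j$ only through the $\lambda$-bit string $H(r_j)$. Since $r_j$ has $2\lambda$ uniform bits, $\Pr[r=r_j]\le2^{-\lambda}$ in this experiment. Applying DP for each fixed choice of $H$ and the leaves gives $\Pr[r=r_j]\le e\,2^{-\lambda}+1/(4n)$ in the original experiment. For $j>n$, the bound $2^{-\lambda}$ holds directly. Summing,
$$\Pr\big[r\in\{r_1,\dots,r_{2^\ell}\}\big]\le e\,2^{-\lambda/2}+\tfrac14\le\tfrac38.$$

With probability at least $1/8$, we thus obtain an opening whose initial string differs from every $r_j$. Compare it with the honest opening that has the same directions. The two start from different strings and end at the same label, so at some level they give $H$ different inputs with equal outputs. ∎
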